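\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\subjclass[2020]{93B05, 93B60, 35B27, 35L53}
\keywords{coupled wave equations, cost of control, minimal time, homogenization}

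\title[Cost of control for an oscillating wave system]{The cost of boundary control for a coupled one-dimensional wave system with an oscillating coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ wave equations on an interval, coupled by a constant matrix and driven by one scalar boundary control. The principal coefficient is $\e$-periodic, nonconstant, measurable, and bounded between positive constants. We assume the Kalman condition and a non-resonance condition, both of which are necessary for uniform controllability. Let $D_*$ be the index of the first open spectral gap of the medium, and fix $D<D_*$ and $T>0$. For small $\e$ and $K\le D/\e$, the cost of driving the first $K$ modes to rest in time $T$, in a norm adapted to the coupling, lies between $ce^{c\cN}$ and $Ce^{C\cN}$, where $\cN$ is an explicit sum involving the group velocities. This gives the exact minimal time of uniform controllability for $K=[D/\e]$ and shows that it is attained. At the minimal time of the homogenized system, the cost is bounded if and only if $K=O(\e^{-2/3})$. For $K\ge[D_*/\e]$ it is exponentially large for every $T$. When the cost is bounded, $K\to\infty$ and $D<2$, the minimal norm controls of a fixed datum in a suitable Sobolev space converge strongly to that of the homogenized system.
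\end{abstract}

\maketitle

\section{Introduction}

Waves in a finely periodic medium cannot be controlled from the boundary at a cost independent of the period \cite{ABR}. Uniform bounds can be recovered if only the low modes are to be controlled \cite{Ca}. It is then natural to ask how many modes can be controlled in a given time, and how fast the cost grows when this number is exceeded. We answer both questions for a coupled system in one space dimension.

Our starting point is the work of Jena and Sufian \cite{JS}. For a $W^{2,\infty}$ coefficient and a symmetric coupling matrix with simple, closely spaced eigenvalues, they state that the first $[D/\e]$ modes are uniformly null controllable in $L^2\times H^{-1}$, for a suitable small $D$, and that the controls converge weakly. For two or more equations, both the norm and the time in that statement have to be changed; see Remark \ref{rem_JS}. We identify the correct norm and time, remove the regularity and symmetry assumptions, find the largest range of $D$, and estimate the cost from both sides.

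\subsection{Problem}
Let $A\in M_{n\times n}(\R)$ and $b\in\R^n$. Let $a\in L^\infty(\R)$ be $1$-periodic and not almost everywhere constant, with $0<a_m\le a\le a_M$. Put $a^\e(x)=a(x/\e)$ and $a^0=(\int_0^1a^{-1})^{-1}$. For $f\in L^2(0,T)$ we consider
\begin{equation}\label{sys}
\begin{dcases}
\p_{tt}u-\p_x(a^\e\p_xu)+Au=0, & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=0,\quad u(t,1)=bf(t), & t\in(0,T),\\
(u,\p_tu)(0,\cdot)=U=(u^0,u^1),
\end{dcases}
\end{equation}
with $U\in (L^2(0,1))^n\times(H^{-1}(0,1))^n$. The \emph{homogenized system} is \eqref{sys} with $a^0$ in place of $a^\e$. Data and controls may be complex. Since the system is real, this does not affect the cost defined below.

Let $\lambda_k=\omega_k^2$, with $0<\omega_1<\omega_2<\cdots$, be the Dirichlet eigenvalues of $-\p_x(a^\e\p_x)$. Let $\varphi_k$ be the real orthonormal eigenfunctions, chosen positive near $x=0$, and let $\gamma_k=(a^\e\varphi_k')(1)$. We suppress their dependence on $\e$. Solutions of \eqref{sys} are understood by transposition, that is, the vectors $u_k=\langle u,\varphi_k\rangle\in\C^n$ satisfy
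\begin{equation}\label{modes}
u_k''+(\lambda_k+A)u_k=-\gamma_k\,bf .
\end{equation}

Let $\theta_1,\dots,\theta_n\in\C$ be the eigenvalues of $A$, repeated according to algebraic multiplicity. Our hypotheses are the following.
\begin{itemize}
\item[(A1)] The vectors $b,Ab,\dots,A^{n-1}b$ form a basis of $\R^n$.
\item[(A2)] $\theta_i-\theta_j\ne a^0\pi^2(k^2-l^2)$ for all $i,j$ and all positive integers $k\neq l$.
\end{itemize}
The matrix $A$ may have complex eigenvalues and Jordan blocks. Neither hypothesis can be dropped; see Remark \ref{rem_nec}.

By (A1) we can write $u^i=\sum_{j=0}^{n-1}u^i_{(j)}A^jb$ with scalar $u^i_{(j)}$. We set $u^i_{k,j}=\langle u^i_{(j)},\varphi_k\rangle$ and
\begin{equation}\label{norm}
\|U\|_{\e,K}^2=\sum_{k=1}^K\sum_{j=0}^{n-1}\Big(\lambda_k^{j}|u^0_{k,j}|^2+\lambda_k^{j-1}|u^1_{k,j}|^2\Big).
\end{equation}
Thus the component along $b$ is measured in $L^2\times H^{-1}$, and each application of $A$ adds one derivative.

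\begin{defn}
A function $f\in L^2(0,T)$ is a \emph{$K$-null control} for $U$ if $u_k(T)=u_k'(T)=0$ for $1\le k\le K$. The \emph{cost} is
\[
\cC(\e,K,T)=\sup_{\|U\|_{\e,K}\le1}\ \inf\big\{\|f\|_{L^2(0,T)}: f\text{ is a $K$-null control for }U\big\},
\]
where $\inf\emptyset=\infty$.
\end{defn}

The cost is governed by the dispersion relation of the medium. Define the transfer matrix $M$ and the discriminant $\Delta$ by
\begin{equation}\label{transfer}
\p_yM(y,\nu)=\nu\begin{pmatrix}0&1/a(y)\\-1&0\end{pmatrix}M(y,\nu),\quad M(0,\nu)=I,\quad \Delta(\nu)=\tfrac12\tr M(1,\nu).
\end{equation}
The first open spectral gap begins at $\nu_*=\inf\{\nu>0:|\Delta(\nu)|>1\}$. By Lemma \ref{lem_eta}, $\nu_*$ is finite, and there are an integer $D_*\ge1$ and an increasing analytic bijection $\eta:[0,\nu_*)\to[0,\pi D_*)$ with $\cos\eta=\Delta$. The group velocity is $1/\eta'$. We put
\[
T_*(s)=2n\,\eta'\big(\eta^{-1}(\pi s)\big),\qquad 0\le s<D_*.
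\]
So $T_*(\e k)$ is the time needed for $n$ round trips at the group velocity of the $k$-th mode. The function $T_*$ increases strictly from $T_0:=2n/\sqrt{a^0}$ to $+\infty$. Finally, let
\[
\cN=\cN(\e,K,T)=\sum_{k=1}^K\big(T_*(\e k)-T\big)_+ .
\]

\begin{theorem}[Controllability]\label{thm_main}
Assume (A1) and (A2), and fix $0<D<D_*$ and $0<T_1<T_2$. There are $\e_0,c,C>0$ such that, for all $0<\e\le\e_0$, $1\le K\le D/\e$ and $T\in[T_1,T_2]$,
\begin{equation}\label{main}
c\,e^{c\,\cN(\e,K,T)}\le \cC(\e,K,T)\le C\,e^{C\,\cN(\e,K,T)}.
\end{equation}
In addition, every $K$-null control $f$ and the corresponding solution satisfy
\begin{equation}\label{state}
\sup_{0\le t\le T}\|(u,\p_tu)(t)\|_{\e,K}\le C\|f\|_{L^2(0,T)} .
\end{equation}
\end{theorem}

In this range, uniform controllability is therefore equivalent to boundedness of $\cN$. When $\cN$ is bounded, \eqref{main} and \eqref{state} show that the minimal control of each datum $U$ has norm comparable to $\|U\|_{\e,K}$. Hence the norm \eqref{norm} is optimal.

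\begin{cor}\label{cor}
Assume (A1) and (A2), and fix $0<D<D_*$ and $T>0$. The following hold for small $\e$, with constants independent of $\e$ and $K$.
\begin{itemize}
\item[(i)] If $K=[D/\e]$, then
\[
c\,e^{c(T_*(D)-T)_+^2/\e}\le\cC(\e,K,T)\le C\,e^{C(T_*(D)-T)_+^2/\e},
\]
locally uniformly in $T$. In particular, the cost stays bounded as $\e\to0$ if and only if $T\ge T_*(D)$.
\item[(ii)] If $K\le D/\e$, then $c\,e^{c\e^2K^3}\le\cC(\e,K,T_0)\le C\,e^{C\e^2K^3}$. In particular, the cost in time $T_0$ stays bounded if and only if $K=O(\e^{-2/3})$.
\item[(iii)] If $K\ge[D_*/\e]$, then $\cC(\e,K,T)\ge c\,e^{c/\e}$.
\end{itemize}
\end{cor}

In the next statement $H^s_0$ is the closure of $C_c^\infty(0,1)$ in $H^s(0,1)$, so that $H^0_0=L^2$ and $H_0^{-1}=H^{-1}$.

\begin{theorem}[Homogenization]\label{thm_hom}
Assume (A1) and (A2), and fix $0<D<\min(D_*,2)$ and $T>0$. Suppose that $K_\e\le D/\e$, that $K_\e\to\infty$, and that $\cN(\e,K_\e,T)$ stays bounded as $\e\to0$. Let $U$ be independent of $\e$, with $u^0_{(j)}\in H_0^j$ and $u^1_{(j)}\in H_0^{j-1}$ for $0\le j<n$. Then the $K_\e$-null controls $f^\e$ of minimal norm satisfy
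\[
f^\e\longrightarrow f^0\quad\text{strongly in }L^2(0,T),
\]
where $f^0$ is the control of minimal norm that drives the homogenized system from $U$ to rest in time $T$.
\end{theorem}

For instance, the theorem applies with $T=T_0$ and $K_\e=[\e^{-2/3}]$. The factor $a^\e(1)/a^0$ of \cite[Theorem 1.6]{JS} does not appear, because it is the flux $\gamma_k$ that converges.

\begin{rem}\label{rem_JS}
The uniform bound in $L^2\times H^{-1}$ stated in \cite[Theorem 1.5]{JS} fails for systems. Take $a\equiv1$, $A=\operatorname{diag}(0,1)$ and $b=(1,1)^{\rm tr}$, which satisfy the hypotheses there, and let $k=[D/\e]$. The datum $u^0=0$, $u^1=(\gamma_k\varphi_k,0)^{\rm tr}$ is bounded in $L^2\times H^{-1}$. By \eqref{modes}, a $k$-null control satisfies
\[
\int_0^Tf(t)\cos(k\pi t)\rd t=1,\qquad \int_0^Tf(t)\cos\big(t\sqrt{k^2\pi^2+1}\big)\rd t=0 .
\]
Subtracting gives $\|f\|_{L^2}\ge2\pi kT^{-3/2}$, which is unbounded. The difficulty lies in \cite[Lemma 2.4]{JS}: when exponents cluster, the Ingham--Beurling inequality requires divided differences and a sufficiently long interval \cite{BKL}.

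Theorem \ref{thm_main} gives the exact loss. We have $\|U\|_{\e,K}\le CK^{n-1}\|U\|_{L^2\times H^{-1}}$, and this is sharp for $U=(\varphi_KA^{n-1}b,0)$. So, when $\cN$ is bounded, the cost relative to $L^2\times H^{-1}$ is comparable to $K^{n-1}$.
\end{rem}

\subsection{Discussion}
For one equation with oscillating density, Castro \cite{Ca} proved uniform controllability of the first $[D/\e]$ modes when $T$ exceeds the homogenized time and $D$ is small enough. His proof uses the spectral asymptotics of \cite{CZ}. In higher dimensions, the admissible spectral range for one equation was studied by Lin and Shen \cite{LS} and recently enlarged in \cite{GWW,HZ}, for sufficiently large times. To our knowledge, the two-sided estimate \eqref{main}, the endpoint in Corollary \ref{cor}(i), and the threshold in Corollary \ref{cor}(ii) are new even for $n=1$.

For systems with constant coefficients, the closest work is that of Avdonin and de Teresa \cite{AT}; see also \cite{APT}. Conditions (A1) and (A2) and the minimal time $T_0$ appear there. So do spaces of the type \eqref{norm}, for two equations and for cascade or canonical forms. Such hierarchies of norms are familiar in indirect control \cite{Al}. The link between a frequency cutoff, the group velocity and the control time is well known for discretized waves \cite{Zu,LR}, and exponential lower bounds caused by band edges are proved in that setting in \cite{Ay}.

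We use the moment method, in the form of an interpolation problem for entire functions. The representation of $\eta$ in Lemma \ref{lem_eta} follows the approach of Marchenko and Ostrovskii \cite{MO} to Hill's equation, and interpolation by means of a generating function is classical \cite{Le}. The main step is to construct a generating function of exactly the available exponential type whose modulus is controlled up to a factor $e^{C(1+\cN)}$. For this we borrow the idea of replacing a logarithmic potential by that of a discrete set of complex zeros, as in \cite{LyS,OS}. We do not determine the best constants in the exponents of \eqref{main}, and we give no upper bound beyond the first gap.

\subsection{Outline}
Section \ref{sec_spec} describes the spectrum below the first gap and reduces the control problem to interpolation. Theorem \ref{thm_main} and Corollary \ref{cor} are proved in Section \ref{sec_bounds}, and Theorem \ref{thm_hom} in Section \ref{sec_hom}.

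\section{Spectral estimates and the moment problem}\label{sec_spec}

From now on $\e$ is small. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $a,A,b,D,T_1,T_2$. We begin with the periodic medium on the line.

\begin{lemma}\label{lem_eta}
We have $0<\nu_*<\infty$. There is an odd holomorphic function $\eta$ on $\Omega=\C\setminus\{t\in\R:|t|\ge\nu_*\}$ with $\cos\eta=\Delta$ and $\eta'(0)=(a^0)^{-1/2}$. On $(-\nu_*,\nu_*)$ it is real, with $\eta'>0$ and $\eta'''>0$. As $\nu\uparrow\nu_*$, we have $\eta'(\nu)\to\infty$ and $\eta(\nu)\to\pi D_*$ for some positive integer $D_*$.
\end{lemma}

\begin{proof}
The matrix $M$ is entire in $\nu$ and has determinant one. Its diagonal entries are even in $\nu$ and its other entries are odd. Iterating \eqref{transfer} gives $\Delta(\nu)=1-\nu^2/(2a^0)+O(\nu^4)$, so $\nu_*>0$.

Let $g(\nu)\ge0$ be the logarithm of the spectral radius of $M(1,\nu)$. It is even and continuous, and it vanishes exactly when $\Delta(\nu)\in[-1,1]$. In that case the system in \eqref{transfer} has a nonzero vector solution $X$ with $X(1)=e^{is}X(0)$ for some real $s$. Integration by parts gives $\nu^2\int_0^1|X_1|^2=\int_0^1a|X_1'|^2$, so $\nu$ is real.

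In the upper half-plane, the smaller eigenvalue of $M(1,\nu)$ is therefore holomorphic. It can be written $e^{i\eta(\nu)}$, with $\im\eta=g>0$. A positive harmonic function in the half-plane which is continuous up to $\R$ is the Poisson integral of its boundary values plus $\alpha\im\nu$, where $\alpha\ge0$; see \cite{Le}. Hence
\begin{equation}\label{herglotz}
\eta'(\nu)=\alpha+\frac1\pi\int_{|t|\ge\nu_*}\frac{g(t)}{(t-\nu)^2}\rd t,\qquad \alpha=\lim_{y\to\infty}\frac{g(iy)}y .
\end{equation}
This formula continues $\eta$ to $\Omega$. Since $e^{i\eta(0)}=1$, we may take $\eta(0)=0$. Then $\eta$ is odd, and the expansion of $\Delta$ gives $\eta'(0)=(a^0)^{-1/2}$.

For a smooth periodic $w>0$ and any vector solution $X$, the quantity $\mathcal E=w|X_1|^2+|X_2|^2/w$ satisfies $\mathcal E'\le\big(|w'|/w+|\nu|(w/a+1/w)\big)\mathcal E$. Thus $\alpha\le\frac12\int_0^1(w/a+1/w)$. Letting $w$ run through mollifications of $\sqrt a$, we find
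\[
\alpha\le\int_0^1a^{-1/2}<\Big(\int_0^1a^{-1}\Big)^{1/2}=\eta'(0).
\]
The inequality is strict because $a$ is not constant. So $g$ does not vanish identically on $\R$. It follows that $\nu_*<\infty$, and \eqref{herglotz} gives $\eta'>0$ and $\eta'''>0$ on $(-\nu_*,\nu_*)$.

As $\nu\uparrow\nu_*$, the function $\eta$ increases and $\cos\eta$ tends to $\pm1$. Hence $\eta$ has a finite limit $\pi D_*$, with $D_*$ a positive integer. The analytic function $1-\Delta^2$ changes sign at $\nu_*$, so it has a zero of odd order $r$ there. Therefore $\pi D_*-\eta(\nu)\asymp(\nu_*-\nu)^{r/2}$. Since $\eta'$ is positive and increasing on $[0,\nu_*)$, we must have $r=1$ and $\eta'\to\infty$.
\end{proof}

Fix $\nu_1<\nu_*$ with $\eta(\nu_1)>\pi D$. By the lemma,
\begin{equation}\label{convex}
\eta''(\nu)\asymp\nu\quad\text{on }[0,\nu_1],\qquad T_*'(s)\asymp s\quad\text{on }[0,D].
\end{equation}
The next result gives an exact equation for the Dirichlet frequencies. We do not assume that $1/\e$ is an integer.

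\begin{prop}\label{prop_phase}
There is an odd function $\Phi$, holomorphic near a rectangle $|\re z|\le\nu_1/\e$, $|\im z|\le c/\e$, and real on the real axis, with the following properties. In the rectangle, $|\Phi'''|\le C\e^2$. For $0\le x\le\nu_1/\e$,
\begin{equation}\label{phase}
\Phi(x)=\frac{\eta(\e x)}\e+O(\e x),\qquad \Phi'(x)=\eta'(\e x)+O(\e),\qquad \Phi''(x)\asymp\e^2x .
\end{equation}
For $k\le D/\e$ we have $\Phi(\omega_k)=k\pi$, and
\begin{equation}\label{gap}
\omega_k\asymp k,\qquad\omega_{k+1}-\omega_k\asymp1,\qquad|\gamma_k|\asymp k .
\end{equation}
Moreover,
\begin{equation}\label{bloch}
\varphi_k(x)=\im\big(e^{i\kappa_kx}\phi_k(x/\e)\big),\qquad\kappa_k=\eta(\e\omega_k)/\e,
\end{equation}
where $\phi_k$ is $1$-periodic and $|\phi_k|\le C$. For fixed $k$, the numbers $\omega_k$ and $\gamma_k$ converge as $\e\to0$ to those of the homogenized operator, and $\varphi_k\to\sqrt2\sin(k\pi x)$ uniformly.
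\end{prop}

\begin{proof}
We first show that $\mathsf B(\nu)=(M(1,\nu)-\Delta(\nu)I)/\sin\eta(\nu)$ is holomorphic in $\Omega$. The zeros of $\sin\eta$ in $\Omega$ are real and simple. At such a zero, $\Delta'=0$ and $M(1,\nu)=\pm I+\mathsf N$ with $\tr\mathsf N=\det\mathsf N=0$. Variation of constants gives
\[
\p_\nu M(1,\nu)=M(1,\nu)\,\mathsf{JS},\qquad \mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad \mathsf S=\int_0^1M^{\rm tr}\begin{pmatrix}1&0\\0&1/a\end{pmatrix}M\rd y>0 .
\]
Hence $\tr(\mathsf{NJS})=0$. The matrix $\mathsf{NJ}$ is symmetric and singular, hence semidefinite. So $\mathsf N=0$, and the singularity of $\mathsf B$ is removable.

By the Cayley--Hamilton theorem, $\mathsf B^2=-I$. For real $\nu$, the vectors $e_2=(0,1)^{\rm tr}$ and $\mathsf Be_2$ are therefore independent. Thus $\mathsf B_{12}\neq0$, and in fact $\mathsf B_{12}>0$ because $\mathsf B_{12}(0)=(a^0)^{-1/2}$.

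Let $\psi_1$ and $\psi_2$ be the first components of $M(y,\nu)\mathsf Be_2$ and $M(y,\nu)e_2$, and let $\psi=\psi_1+i\psi_2$. For real $\nu$, the function $\psi$ never vanishes, it solves $-(a\psi')'=\nu^2\psi$, and
\[
\psi(0,\nu)=\mathsf B_{12},\qquad\psi(y+1,\nu)=e^{i\eta(\nu)}\psi(y,\nu),\qquad a\im(\bar\psi\,\p_y\psi)=\nu\mathsf B_{12}.
\]
Consequently $\psi=|\psi|e^{i\vartheta}$, where
\[
\vartheta(y,\nu)=\nu\,\mathsf B_{12}(\nu)\int_0^y\frac{{\rm d}s}{a(s)\,(\psi_1^2+\psi_2^2)(s,\nu)} .
\]
The continuous function $\vartheta(1,\nu)-\eta(\nu)$ takes values in $2\pi\mathbb Z$ and vanishes at $0$, so it is zero. It follows that $\beta(y,\nu)=\vartheta(y,\nu)-y\eta(\nu)$ is $1$-periodic in $y$. The formula for $\vartheta$, used for $0\le y\le1$, shows that $\beta$ is holomorphic and bounded in a fixed complex neighbourhood of $[-\nu_1,\nu_1]$, uniformly in $y$. It is odd in $\nu$, since $\mathsf B_{12}$ and $\psi_1$ are even and $\psi_2$ is odd.

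Set
\[
\Phi(z)=\vartheta(1/\e,\e z)=\eta(\e z)/\e+\beta(1/\e,\e z).
\]
The estimates on $\Phi$ follow from Cauchy's inequalities, \eqref{convex}, and the bound $|\beta|+|\p_\nu^2\beta|\le C|\nu|$.

For $0<\omega\le\nu_1/\e$, the solution of $-(a^\e\varphi')'=\omega^2\varphi$ vanishing at $0$ is a multiple of $(|\psi|\sin\vartheta)(x/\e,\e\omega)$. So $\omega^2$ is an eigenvalue exactly when $\sin\Phi(\omega)=0$. Since $\Phi'\asymp1$, we obtain $\Phi(\omega_k)=k\pi$ and the first two relations in \eqref{gap}. We also obtain, for some $c_k>0$,
\[
\varphi_k(x)=c_k(|\psi|\sin\vartheta)(x/\e,\e\omega_k),\qquad 
\gamma_k=\frac{(-1)^kc_k\,\omega_k\,\mathsf B_{12}(\e\omega_k)}{|\psi(1/\e,\e\omega_k)|}.
\]
Here $|\psi|\asymp1$, and the phase $x\mapsto\vartheta(x/\e,\e\omega_k)$ increases from $0$ to $k\pi$ with derivative comparable to $k$. Taking the phase as variable of integration in $\int_0^1\varphi_k^2=1$ gives $c_k\asymp1$. This proves \eqref{gap} and \eqref{bloch}.

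Finally, fix $k$. Then $\omega_k\to k\pi\sqrt{a^0}$ by \eqref{phase}. The phase tends to $k\pi x$ and $|\psi|$ tends to $(a^0)^{-1/2}$, both uniformly. Hence $c_k\to\sqrt{2a^0}$, which gives the limit of $\varphi_k$ and $\gamma_k\to(-1)^k\sqrt2\,a^0k\pi$.
\end{proof}

We now express $\cN$ in terms of $\Phi$. For $K\le D/\e$, put
\[
\tau=\frac T{2n},\qquad W=\omega_K,\qquad E=\int_0^W(\Phi'(x)-\tau)_+\rd x .
\]
If $E>0$, let $V\in[0,W)$ be the smallest point at which $\Phi'\ge\tau$, and put
\[
L=W-V,\qquad\delta=\Phi'(W)-\tau .
\]
Note that $0<\delta\le C$.

\begin{lemma}\label{lem_excess}
We have $1+\cN\asymp1+E$. If $E>0$, then
\[
\Phi'-\tau\ge c\delta\ \text{ on }[W-L/2,W],\qquad E\asymp\delta L,\qquad\e^2WL\le C\delta .
\]
If in addition $V>0$, then $\e^2WL\asymp\delta$.
\end{lemma}

\begin{proof}
By \eqref{phase}, $\eta(\e\omega_k)=\pi\e k+O(\e)$, and so $T_*(\e k)=2n\Phi'(\omega_k)+O(\e)$. Since $\e K\le D$, it follows that $\cN=2n\sum_{k\le K}(\Phi'(\omega_k)-\tau)_+ +O(1)$. The first assertion now follows from \eqref{gap}, because $\Phi'$ is increasing and bounded on $[0,W]$. For $V\le x\le W$, \eqref{phase} gives
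\[
\Phi'(x)-\tau\asymp(\Phi'(V)-\tau)+\e^2(x^2-V^2).
\]
The first term on the right is nonnegative, and it vanishes if $V>0$. Also $x^2-V^2\asymp WL$ for $x\ge W-L/2$. The remaining assertions follow.
\end{proof}

We turn to the moment problem. Let $p(s)=\det(sI-A)$ and $p_k(z)=p(z^2-\lambda_k)$. To a datum $U$ we associate the polynomials
\[
R_k(z)=\frac1{\gamma_k}\sum_{j=0}^{n-1}\big(u^1_{k,j}-iz\,u^0_{k,j}\big)(z^2-\lambda_k)^j,\qquad 1\le k\le K.
\]
Every family of $K$ polynomials of degree less than $2n$ arises in this way. To a control $f$ we associate the entire function $F(z)=\int_0^Tf(t)e^{izt}\rd t$.

\begin{lemma}\label{lem_moment}
Assume (A1). Then $f$ is a $K$-null control for $U$ if and only if $(F-R_k)/p_k$ is entire for every $k\le K$.
\end{lemma}

\begin{proof}
Write $F(z)=F_0(z^2)+izF_1(z^2)$, where
\[
F_0(\lambda)=\int_0^Tf(t)\cos(t\sqrt\lambda)\rd t,\qquad F_1(\lambda)=\int_0^Tf(t)\frac{\sin(t\sqrt\lambda)}{\sqrt\lambda}\rd t
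\]
are entire. Solving \eqref{modes} backwards from $T$, we see that $u_k(T)=u_k'(T)=0$ if and only if
\begin{equation}\label{moments}
u_k'(0)=\gamma_kF_0(\lambda_k+A)b,\qquad u_k(0)=-\gamma_kF_1(\lambda_k+A)b .
\end{equation}
By (A1) and the Cayley--Hamilton theorem, an entire function $h$ satisfies $h(A)b=0$ if and only if $h/p$ is entire. So \eqref{moments} says that $p(s)$ divides both
\[
F_0(\lambda_k+s)-\gamma_k^{-1}\sum_ju^1_{k,j}s^j\qquad\text{and}\qquad F_1(\lambda_k+s)+\gamma_k^{-1}\sum_ju^0_{k,j}s^j .
\]
Put $s=z^2-\lambda_k$ and split $(F-R_k)/p_k$ into its even and odd parts to conclude.
\end{proof}

\begin{rem}\label{rem_nec}
If (A1) fails, some eigenvector $v$ of $A^{\rm tr}$ satisfies $v^{\rm tr}b=0$, and $v^{\rm tr}u$ is unaffected by the control. Suppose that (A1) holds and that (A2) fails for some $k\ne l$. Then $p_k$ and $p_l$ have roots $z_\e$ and $z'_\e$ with a common limit. For $K\ge\max(k,l)$, consider the bounded datum with $R_k=1$ and all other polynomials zero. It requires $F(z_\e)=1$ and $F(z_\e')=0$. Hence $\cC(\e,K,T)\to\infty$ for every $T$.
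\end{rem}

From now on we assume (A1) and (A2). The roots of $p_k$ are $\pm\omega_{k,j}$, $1\le j\le n$, where $\omega_{k,j}^2=\lambda_k+\theta_j$ and $\re\omega_{k,j}\ge0$. They satisfy
\begin{equation}\label{cluster}
|\omega_{k,j}-\omega_k|\le|\theta_j|/\omega_k\le C/k .
\end{equation}
For distinct $k,l\le D/\e$, the roots of $p_k$ are at distance at least $c$ from those of $p_l$. When $\max(k,l)$ exceeds a large constant, this follows from \eqref{gap} and \eqref{cluster}. For the finitely many other pairs it follows from (A2) and the convergence of the eigenvalues.

We fix a small constant $d\in(0,1/2)$ and let $O_k$ be the union of the open discs of radius $d$ centred at the roots of $p_k$. We take $d$ so small that the sets $\overline{O_k}$ are disjoint, and that each $\omega_k$ is at distance at least $4d$ from the real points where $\cos\Phi=0$. We also fix a constant $Y$ such that every $O_k$ lies in $|\im z|<Y-3$. The unit neighbourhoods of the $O_k$ have bounded overlap. So the mean value inequality gives, for holomorphic $h$,
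\begin{equation}\label{PP}
\sum_{k\le K}\sup_{O_k}|h|^2\le C\int_{|y|<Y-2}\int_\R|h(x+iy)|^2\rd x\rd y .
\end{equation}

For a polynomial $R(z)=\sum_{j<n}(\alpha_j+\beta_jz)(z^2-\lambda_k)^j$, define
\[
|R|_k^2=\sum_{j=0}^{n-1}k^{2j}\big(|\alpha_j|^2+k^2|\beta_j|^2\big).
\]
By \eqref{gap},
\begin{equation}\label{norm_eq}
\|U\|_{\e,K}^2\asymp\sum_{k\le K}|R_k|_k^2 .
\end{equation}
The following lemma takes the place of divided differences, and explains the choice of \eqref{norm}.

\begin{lemma}\label{lem_hermite}
Let $k\le D/\e$. Every polynomial $R$ of degree less than $2n$ satisfies $\sup_{O_k}|R|\le C|R|_k$. Conversely, let $h$ be holomorphic near $\overline{O_k}$, and let $R$ be the polynomial of degree less than $2n$ for which $(h-R)/p_k$ is holomorphic in $O_k$. Then $|R|_k\le C\sup_{\p O_k}|h|$.
\end{lemma}

\begin{proof}
On $\overline{O_k}$ we have $|z|\le Ck$ and $|z^2-\lambda_k|\le Ck$, which gives the first bound. For the second, write $s=z^2-\lambda_k$ and $\sigma=\zeta^2-\lambda_k$. Hermite's interpolation formula reads
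\[
R(z)=\frac1{2\pi i}\oint_{\p O_k}\frac{h(\zeta)}{p_k(\zeta)}\,\frac{p_k(\zeta)-p_k(z)}{\zeta-z}\rd\zeta
=\frac1{2\pi i}\oint_{\p O_k}\frac{h(\zeta)}{p_k(\zeta)}\,(\zeta+z)\,\frac{p(\sigma)-p(s)}{\sigma-s}\rd\zeta .
\]
The contour has bounded length. On it, $|\zeta^2-\omega_{k,j}^2|\ge d\max(d,|\omega_{k,j}|)\ge ck$, so $|p_k|\ge ck^n$. The coefficient of $s^j$ in the last quotient is $O(k^{n-1-j})$. Hence $|\alpha_j|+k|\beta_j|\le Ck^{-j}\sup_{\p O_k}|h|$.
\end{proof}

\section{Bounds for the control and the projected state}\label{sec_bounds}

The upper bound in Theorem \ref{thm_main} rests on the following construction.

\begin{prop}\label{prop_G}
There is an entire function $G$ of exponential type at most $\tau$ which vanishes at $\pm\omega_1,\dots,\pm\omega_K$, has no zeros in $\im z>0$, and satisfies
\[
\big|\log|G(z)|\big|\le C(1+E)\qquad\text{for }1\le\im z\le2Y .
\]
\end{prop}

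\begin{proof}
For $\tau\le\Phi'(0)/2$ we have $E\ge\Phi'(0)\omega_1/2\ge e_0$, where $e_0>0$ is a constant. If $E<e_0$, we decrease $\tau$ until $E=e_0$; it suffices to prove the proposition for the new value. We may thus assume that $\tau\asymp1$ and $E\ge e_0$. Throughout the proof, $z=x+iy$ with $1\le y\le2Y$.

\smallskip
\noindent\emph{Step 1: a density of zeros.}
Let $\mu=(\tau-\Phi')/\pi$ on $[-W,W]$, and let $m=\int_0^V\mu$. If $m<2$, put $q=0$ and $V_1=0$. Otherwise put $q=[m]-1$ and define $V_1\in(0,V)$ by $\int_0^{V_1}\mu=q$. When $V>0$, let $\ell=(\e^2V)^{-1/2}$. Then \eqref{phase} gives
\begin{equation}\label{mu}
\mu(t)\asymp(V-|t|)/\ell^2\qquad\text{for }|t|\le V .
\end{equation}
The integral $\int_{V_1}^V\mu$ is less than $2$, and it is at least $1$ if $q\ge1$. So $V-V_1\le C\ell$, and $V-V_1\asymp\ell$ if $q\ge1$.

We claim that $V-V_1\le CL$. If $V\le W/2$, this holds because $V\le L$. If $V>W/2$, Lemma \ref{lem_excess} gives $L^2/\ell^2\asymp\delta L\asymp E\ge e_0$, and the claim follows again. The interval $[V_1,W]$ therefore has length at most $CL$. On it we have $|\mu|\le C(\delta+\e^2WL)\le C\delta$.

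Extend $\mu$ to $(W,W+C_1L]$ by the constant value for which $\int_{V_1}^{W+C_1L}\mu=0$. This value is $O(\delta/C_1)$, and we fix $C_1\geq1$ so large that its modulus is at most $\tau/(2\pi)$. Set $\mu=0$ beyond $W+C_1L$, and extend $\mu$ evenly. Then $\int_0^\infty\mu=q$. The function $\varrho=\tau/\pi-\mu$ satisfies $\varrho\asymp1$, has total variation at most $C$, and equals $\Phi'/\pi$ on $[-W,W]$.

A function of mean zero, bounded by $1$ and supported in an interval of length $1$, has a logarithmic potential bounded on $\C$ by an absolute constant. Rescaling this fact on each of the two intervals $\pm[V_1,W+C_1L]$, we get
\begin{equation}\label{outer}
\Big|\int_{|t|>V_1}\log|z-t|\,\mu(t)\rd t\Big|\le C\delta L\le CE .
\end{equation}

\smallskip
\noindent\emph{Step 2: the real zeros.}
Let $\xi$ be the inverse of the function $t\mapsto\int_0^t\varrho$. Then $\xi(\pm k)=\pm\omega_k$ for $1\le k\le K$, and $\xi(s)=\pi(s+q)/\tau$ once $\xi(s)\ge W+C_1L$. Choose an integer $J\ge K$ with $\xi(J)\ge W+C_1L$, and define the entire function
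\[
G_1(z)=\sin(\tau z)\,\frac{\prod_{|k|\le J}(z-\xi(k))}{\prod_{|k|\le J+q}(z-\pi k/\tau)} .
\]
By the midpoint rule, $|\sum_{|k|\le J}h(k)-\int_{-J-1/2}^{J+1/2}h|$ is at most the total variation of $h'$. For $h(s)=\log|z-\xi(s)|$ we have
\[
h'(s)=\frac1{\varrho(\xi(s))}\,\re\frac1{\xi(s)-z}.
\]
Both factors are bounded by $C$ and have total variation at most $C$, because $y\ge1$. With $X=\pi(J+q+\frac12)/\tau$, it follows that
\[
\sum_{|k|\le J}\log|z-\xi(k)|=\int_{-X}^X\log|z-t|\,\varrho(t)\rd t+O(1).
\]
The same argument applies to the denominator of $G_1$, with the same $X$ and with $\tau/\pi$ in place of $\varrho$. Since $|\sin\tau z|\asymp1$, we conclude from \eqref{outer} that
\begin{equation}\label{G1}
\log|G_1(z)|=-\int_{-V_1}^{V_1}\log|z-t|\,\mu(t)\rd t+O(1+E).
\end{equation}
If $q=0$, we take $G=G_1$.

\smallskip
\noindent\emph{Step 3: the complex zeros.}
Let $q\ge1$. Divide $[-V_1,V_1]$ into $2q$ intervals $I$ with $\int_I\mu=1$, and put
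\[
t_I=\int_It\,\mu(t)\rd t,\qquad\zeta_I=t_I-i|I|,\qquad G(z)=G_1(z)\prod_I(z-\zeta_I).
\]
By \eqref{G1}, it remains to prove that $\sum_I|e_I|\le C$, where
\[
e_I=\log|z-\zeta_I|-\int_I\log|z-t|\,\mu(t)\rd t .
\]
On $[-V_1,V_1]$ we have $V-|t|\ge c\ell$, so $|I|\le C\ell$ by \eqref{mu}. Hence $V-|t|$ varies by a bounded factor on each $I$, and
\[
|I|\asymp\frac1{\mu(t)}\asymp w(t):=\frac{\ell^2}{V-|t|}\qquad\text{for }t\in I .
\]
Since $\mu\le C$, we also have $|I|\ge c$, and so $y\le C|I|$.

If $|x-t_I|\le2|I|$, both terms in $e_I$ equal $\log|I|+O(1)$. If $|x-t_I|>2|I|$, we expand $\zeta\mapsto\log|z-\zeta|$ to first order at $t_I$. The linear term has integral zero against $\mu$ on $I$, so
\[
e_I=\frac{|I|\,y}{|z-t_I|^2}+O\Big(\frac{|I|^2}{|z-t_I|^2}\Big).
\]
In both cases,
\[
|e_I|\le\frac{C|I|^2}{|I|^2+(x-t_I)^2}\le C\int_I\frac{w(t)\rd t}{w(t)^2+(x-t)^2}.
\]
We sum over $I$ and substitute $r=(V-|t|)/\ell$ on each half of $[-V_1,V_1]$. This gives
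\[
\sum_I|e_I|\le C\sup_{r_0\in\R}\int_c^\infty\frac{r\rd r}{1+r^2(r-r_0)^2}.
\]
Where $r\ge2r_0$, the integrand is at most $4r^{-3}$. This covers the whole range when $r_0\le c/2$. For $r_0>c/2$, the part $r_0/2\le r\le2r_0$ contributes at most $4\pi$. The part $c\le r\le r_0/2$, if nonempty, contributes at most $4r_0^{-2}\log(r_0/(2c))$. So the supremum is finite, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We write $\|f\|$ for the norm in $L^2(0,T)$. Let $f$ be a $K$-null control for $U$. By Lemmas \ref{lem_moment} and \ref{lem_hermite}, together with \eqref{norm_eq}, \eqref{PP} and Plancherel's theorem,
\begin{equation}\label{adm}
\|U\|_{\e,K}^2\le C\sum_{k\le K}\sup_{O_k}|F|^2\le C\|f\|^2 .
\end{equation}
This argument uses only the upper bound $T\le T_2$ on the time. Applying it to the control $f(t+\cdot)$ on $(0,T-t)$ proves \eqref{state}. By Lemma \ref{lem_excess}, the estimate \eqref{main} follows from the next two claims.

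\medskip
\noindent\textbf{Claim I.} $\cC(\e,K,T)\le Ce^{CE}$.

\smallskip
\noindent\emph{Proof of the claim.}
With $G$ as in Proposition \ref{prop_G}, define the entire function
\[
\cG(z)=e^{iTz/2}\,G(z+iY)^n\prod_{k\le K}\frac{p_k(z)}{((z+iY)^2-\lambda_k)^n}.
\]
In the strip $|\im z|\le Y-1$ it has the same zeros as $\prod_{k\le K}p_k$, counted with multiplicity.

Let $z$ lie in this strip and outside all the $O_k$. The product above consists of the factors $(z\mp\omega_{k,j})/(z+iY\mp\omega_k)$. Each has modulus comparable to $1$. By \eqref{cluster}, the logarithm of this modulus is
\[
O\Big(\frac1{k\rho_k}+\frac1{\rho_k^2}\Big),\qquad\text{where }\rho_k=1+|\re z\mp\omega_k| .
\]
These terms have a bounded sum, by \eqref{gap} and the Cauchy--Schwarz inequality. For such $z$ we therefore have
\begin{equation}\label{calG}
e^{-C(1+E)}\le|\cG(z)|\le e^{C(1+E)} .
\end{equation}

Given $U$, let $S$ be the sum over $k\le K$ of the principal parts of $R_k/\cG$ at the roots of $p_k$. Then $S$ is rational and $F=\cG S$ is entire. Since $S-R_k/\cG$ is holomorphic in $O_k$, the function $(F-R_k)/p_k$ is entire for each $k\le K$. On the line $\Gamma=\{\im z=Y-1\}$,
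\[
S(z)=\sum_{k\le K}\frac1{2\pi i}\oint_{\p O_k}\frac{R_k(\zeta)}{\cG(\zeta)}\,\frac{{\rm d}\zeta}{z-\zeta}.
\]
We estimate $S$ by duality. For $g\in L^2(\Gamma)$, the Cauchy integral $h(\zeta)=\int_\Gamma g(z)(z-\zeta)^{-1}\rd z$ is holomorphic below $\Gamma$. By Plancherel's theorem, its $L^2$ norm on each horizontal line there is at most $2\pi\|g\|_{L^2(\Gamma)}$. Using \eqref{calG}, Lemma \ref{lem_hermite}, \eqref{PP} and \eqref{norm_eq}, we get
\[
\Big|\int_\Gamma Sg\rd z\Big|\le Ce^{CE}\sum_{k\le K}|R_k|_k\sup_{O_k}|h|\le Ce^{CE}\|U\|_{\e,K}\|g\|_{L^2(\Gamma)} .
\]
A second use of \eqref{calG} gives $\|F\|_{L^2(\Gamma)}\le Ce^{CE}\|U\|_{\e,K}$.

The function $e^{-iTz/2}F(z)$ has exponential type at most $n\tau=T/2$. By the Paley--Wiener theorem, $F(z)=\int_0^Tf(t)e^{izt}\rd t$ for some $f$ with $\|f\|\le C\|F\|_{L^2(\Gamma)}$. By Lemma \ref{lem_moment}, $f$ is a $K$-null control for $U$. This proves Claim I.

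\medskip
\noindent\textbf{Claim II.} $\cC(\e,K,T)\ge ce^{cE}$.

\smallskip
\noindent\emph{Proof of the claim.}
By \eqref{adm}, the cost is at least $c$. We may therefore assume that $E\ge E_0$, where $E_0$ is a large constant. Since $E\asymp\delta L$ and $\delta\le C$, the numbers $\delta L$, $L$ and $W$ are then large.

Let $x_-$ and $x_+$ be the first and last zeros of $\cos\Phi$ in $[W-L/2,W]$. Write $x_\pm=x_0\pm r$, so that $r\asymp L$. Consider the rectangle
\[
Q=\{x+iy:\ |x-x_0|\le r,\ |y|\le\kappa r\},
\]
where $\kappa\in(0,1/2)$ is a small constant, chosen before $E_0$. By Proposition \ref{prop_phase}, in $Q$ we have
\[
\Phi(x+iy)=\Phi(x)+iy\Phi'(x)-\tfrac12y^2\Phi''(x)+O(\e^2|y|^3).
\]
Lemma \ref{lem_excess} gives $\Phi'(x)\ge\tau+2c_1\delta$ for a constant $c_1>0$, and also $\e^2y^2\le C\kappa^2\delta$. We fix $\kappa\le c_1/2$ so small that
\[
|\im\Phi(x+iy)|\ge(\tau+c_1\delta)|y|\qquad\text{in }Q .
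\]
The zeros of $\sin\Phi$ in $Q$ are then the simple zeros $\omega_k$, $k\in\mathcal J$, where $\mathcal J=\{k:x_-<\omega_k<x_+\}$. Note that $\mathcal J\subset\{1,\dots,K\}$.

On $\p Q$ we have $|\sin\Phi|\ge ce^{|\im\Phi|}$. Indeed, $|\im\Phi|\ge\tau$ at points with $|y|\ge1$. The other points lie on the vertical sides, and there $\re\Phi=\Phi(x_\pm)+O(\e)$.

For $k\in\mathcal J$ we have $\omega_k\ge W/2$, so $|\omega_{k,j}-\omega_k|\le d/2$ by \eqref{cluster}. Hence $O_k^+=O_k\cap\{\re z>0\}$ contains the disc of radius $d/2$ about $\omega_k$ and is contained in the disc of radius $3d/2$. In particular its closure lies inside $Q$. Define
\[
\Psi(z)=\sin^n\Phi(z)\prod_{k\in\mathcal J}\frac{p_k(z)}{(z^2-\lambda_k)^n}
=\sin^n\Phi(z)\prod_{k\in\mathcal J}\prod_{j=1}^n\Big(1-\frac{\theta_j}{z^2-\lambda_k}\Big).
\]
This function is holomorphic near $Q$, and has the same zeros in $Q$ as $\prod_{k\in\mathcal J}p_k$. On $\p Q$ and on each $\p O_k^+$ we have $\sum_{l\in\mathcal J}|z^2-\lambda_l|^{-1}\le C(\log W)/W$. So the double product has modulus between $1/2$ and $2$ there. Consequently,
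\begin{equation}\label{Psi}
|\Psi(x+iy)|\ge c\,e^{(T/2+c_1\delta)|y|}\ \text{ on }\p Q,\qquad|\Psi|\le C\ \text{ on }\p O_k^+ .
\end{equation}

We now choose the datum. Let
\[
\sigma=\sqrt{r/\delta},\qquad\chi(z)=e^{-(z-x_0)^2/\sigma^2},\qquad\mathcal J_0=\{k:|\omega_k-x_0|\le\sigma\}.
\]
The number $\sigma$ is large and $\sigma/r=(\delta r)^{-1/2}$ is small. So $\mathcal J_0\subset\mathcal J$ and $\#\mathcal J_0\asymp\sigma$. For $k\in\mathcal J_0$, define a holomorphic function near $\overline{O_k}$ by
\[
h_k(z)=\frac{e^{iTz/2}\,\Psi(z)}{\chi(z)(z-\omega_{k,1})}\ \text{ for }\re z>0,\qquad h_k(z)=0\ \text{ for }\re z<0 .
\]
It is bounded by $C$ on $\p O_k$. Let $R_k$ be the polynomial associated with $h_k$ in Lemma \ref{lem_hermite}, and let $R_k=0$ for $k\notin\mathcal J_0$. By that lemma and \eqref{norm_eq}, the corresponding datum satisfies $\|U\|_{\e,K}\le C\sqrt\sigma$.

Let $f$ be any $K$-null control for $U$. By Lemma \ref{lem_moment}, $F/\Psi$ is holomorphic in $O_k^+$ for $k\in\mathcal J\setminus\mathcal J_0$, and $(F-h_k)/\Psi$ is holomorphic in $O_k^+$ for $k\in\mathcal J_0$. The residue theorem gives
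\begin{equation}\label{residue}
\frac1{2\pi i}\oint_{\p Q}\frac{\chi(z)\,e^{-iTz/2}F(z)}{\Psi(z)}\rd z=\#\mathcal J_0 .
\end{equation}
On the horizontal sides, $|\chi|\le e^{\kappa^2\delta r}$, and the $L^2$ norm of $e^{-iTz/2}F$ is at most $\sqrt{2\pi}\,e^{T\kappa r/2}\|f\|$. By \eqref{Psi}, these sides contribute at most $C\sqrt r\,e^{-(c_1-\kappa)\kappa\delta r}\|f\|$. On the vertical sides, $|\chi|\le e^{-\delta r/2}$, and the Cauchy--Schwarz inequality gives $|e^{-iTz/2}F|\le|y|^{-1/2}e^{T|y|/2}\|f\|$. These sides contribute at most $C\sqrt r\,e^{-\delta r/2}\|f\|$.

Thus \eqref{residue} yields $\sigma\le C\sqrt r\,e^{-c\delta r}\|f\|$, and so
\[
\cC(\e,K,T)\ge c\sqrt{\sigma/r}\;e^{c\delta r}=c\,(\delta r)^{-1/4}e^{c\delta r}.
\]
Since $\delta r\asymp E$, this proves Claim II and the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $K=[D/\e]$, the monotonicity of $T_*$ gives
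\[
\cN=\frac1\e\int_0^D(T_*(s)-T)_+\rd s+O(1).
\]
By \eqref{convex}, $T_*(D)-T_*(s)\asymp D-s$ on $[0,D]$. As $T_*(D)-T$ is bounded above, the integral is comparable to $(T_*(D)-T)_+^2$. This proves (i). By \eqref{convex} again, $T_*(\e k)-T_0\asymp\e^2k^2$. Hence $\cN(\e,K,T_0)\asymp\e^2K^3$, which proves (ii).

For (iii), choose $D'<D_*$ with $T_*(D')>T$. The cost is nondecreasing in $K$, as one sees by testing with data in the span of the lower modes. So (iii) follows from (i) applied to $D'$.
\end{proof}

\section{Convergence of the controls}\label{sec_hom}

The norm \eqref{norm} depends on $\e$, and smooth functions need not belong to the domain of $\p_x(a^\e\p_x)$. We first show that their low modes nevertheless behave well. A superscript $0$ refers to the homogenized operator, and finite sequences are extended by zero.

\begin{lemma}\label{lem_data}
Let $D<\min(D_*,2)$, $K_\e\le D/\e$ and $K_\e\to\infty$. For every integer $s\ge-1$ and every $v\in H_0^s$,
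\[
\big(\omega_k^s\langle v,\varphi_k\rangle\big)_{k\le K_\e}\longrightarrow\big((\omega_k^0)^s\langle v,\varphi_k^0\rangle\big)_{k\ge1}\qquad\text{in }\ell^2 .
\]
\end{lemma}

\begin{proof}
We may take $v$ real. We first prove that
\begin{equation}\label{sobolev}
\sum_{k\le D/\e}\omega_k^{2s}|\langle v,\varphi_k\rangle|^2\le C_s\|v\|_{H^s}^2 .
\end{equation}
For $s=-1$ this follows from $a\ge a_m$. Let $s\ge0$, and write $\hat v(z)=\int_0^1v(x)e^{izx}\rd x$. Expand the function $\phi_k$ of \eqref{bloch} in a Fourier series. The Cauchy--Schwarz inequality gives
\[
|\langle v,\varphi_k\rangle|^2\le C\sum_{m\in\mathbb Z}|\hat v(\kappa_{k,m})|^2,\qquad\kappa_{k,m}=\kappa_k+2\pi m/\e .
\]
We have $\kappa_k\asymp k$ and $\kappa_{k+1}-\kappa_k\asymp1$. Since $D<2$, we also have $\kappa_k=k\pi+O(1)\le(2\pi-c)/\e$. So the points $\kappa_{k,m}$ are uniformly separated, and $|\kappa_{k,m}|\ge c\,\omega_k$. Integrating by parts $s$ times, we bound the left side of \eqref{sobolev} by $C_s\sum_{k,m}|\widehat{v^{(s)}}(\kappa_{k,m})|^2$. By the mean value inequality and Plancherel's theorem, this is at most $C_s\|v^{(s)}\|_{L^2}^2$, which proves \eqref{sobolev}.

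For $v\in C_c^\infty(0,1)$, each entry of the sequence converges by Proposition \ref{prop_phase}. The tails are uniformly small by \eqref{sobolev} with $s+1$ in place of $s$. The general case follows from \eqref{sobolev} by density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_hom}]
Let $\mathcal H=\ell^2(\mathbb N;\C^{2n})$, and let $P_\e$ be the projection onto the first $K_\e$ entries. For a datum $U$, let $x_\e(U)\in P_\e\mathcal H$ have entries $(\omega_k^ju^0_{k,j},\,\omega_k^{j-1}u^1_{k,j})_{0\le j<n}$. Its norm is $\|U\|_{\e,K_\e}$. Define $x_0(U)$ in the same way, using all modes of the homogenized operator. For the datum in the theorem, Lemma \ref{lem_data} gives $x_\e(U)\to x_0(U)$ in $\mathcal H$.

In these coordinates, the equations \eqref{moments} for $k\le K_\e$ take the form $\cB_\e f=x_\e(U)$, where $\cB_\e:L^2(0,T)\to P_\e\mathcal H\subset\mathcal H$ is linear. By Lemma \ref{lem_hermite} and \eqref{adm},
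\[
|(\cB_\e f)_k|\le C\sup_{O_k}|F|,\qquad\|\cB_\e\|\le C .
\]
Each entry of $\cB_\e f$ is the integral of $f$ against a kernel. By Proposition \ref{prop_phase}, this kernel converges uniformly on $[0,T]$ to that of the homogenized system. By Fatou's lemma the limiting kernels define a bounded operator $\cB_0$. A control $f$ drives the homogenized system from $U$ to rest exactly when $\cB_0f=x_0(U)$.

For $f\in C_c^\infty(0,T)$ we have $\sup_{O_k}|F|\le C_f/k$, so $\cB_\e f\to\cB_0f$ by dominated convergence. For finitely supported $x\in\mathcal H$, the convergence of the kernels gives $\cB_\e^*x\to\cB_0^*x$. By density, $\cB_\e\to\cB_0$ and $\cB_\e^*\to\cB_0^*$ strongly.

Since $\cN$ is bounded, Theorem \ref{thm_main} provides a uniformly bounded right inverse of $\cB_\e$ on $P_\e\mathcal H$. Hence $\|\cB_\e^*x\|\ge c\|P_\e x\|$. The self-adjoint operators
\[
\Lambda_\e=\cB_\e\cB_\e^*+I-P_\e
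\]
are therefore uniformly coercive, and they converge strongly to $\Lambda_0=\cB_0\cB_0^*$. So $\Lambda_0$ is coercive as well. The identity $\Lambda_\e^{-1}-\Lambda_0^{-1}=\Lambda_\e^{-1}(\Lambda_0-\Lambda_\e)\Lambda_0^{-1}$ shows that the inverses converge strongly. The solutions of minimal norm of the two moment problems thus satisfy
\[
f^\e=\cB_\e^*\Lambda_\e^{-1}x_\e(U)\longrightarrow\cB_0^*\Lambda_0^{-1}x_0(U)=f^0\qquad\text{in }L^2(0,T).\qedhere
\]
\end{proof}

\end{document}
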